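# Designing Informational Substitutes for Elections: A Sharp Threshold at $n^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a scoring rule for the event "at least $t$ of $n$ voters vote yes" can make the individual votes weak informational substitutes. The votes are independent, each is yes with a fixed probability $p$, the rule may depend on $n$ and $t$, and $n$ is large. First, we show that there is a sharp transition. For $t$ above the mean, a nontrivial rule exists when $t-pn\ge(c_p+\varepsilon)n^{2/3}$, and none exists when $t-pn\le(c_p-\varepsilon)n^{2/3}$. The constant is given by an explicit formula, and $c_{1/2}\approx0.368$. Second, we show that any Boolean function of the vote count that admits such a rule must be constant within a distance of order $n^{2/3}$ from the mean. For $p=1/2$ this holds with the same sharp constant. Third, we show that the exponent is not determined by the central limit theorem: for independent standard gaussian signals, the transition is at distance $\sqrt{n\log n}$.

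# Chapter 1. Introduction

Many uncertain events are decided by a count. A motion passes if enough members support it, and a loan portfolio fails if enough borrowers default. Each participant holds one term of the sum, and a market designer would like to reward participants for what they know.

Chen and Waggoner (2016) call signals *substitutes* if the value of information is submodular, so that a signal is worth less when more of the others are known. Whether this holds depends on the scoring rule, which the designer controls. Independent signals are a hard case, because under the log and quadratic rules they are always complements. Nevertheless, Anunrojwong (2018) constructs a rule that makes independent votes substitutes when the event is unanimity. For other functions of the count, he reduces the design problem to a linear program and reports a list of feasible functions for five voters.

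Unanimity is one end of a family of voting rules, and simple majority is at the other. How far from unanimity can we move before substitutability becomes impossible? One might guess that only near-unanimous rules are feasible, or that everything outside the $\sqrt n$ window of the central limit theorem is feasible. We show that the answer lies strictly between these guesses.

## 1.1 Overview and Contribution

We call an outcome *designable* if some nontrivial scoring rule makes the signals weak substitutes. Chapter 2 gives the definitions and the formula for $c_p$. All results are for fixed $p$ and sufficiently large $n$.

Chapter 3 proves impossibility. A designable function of the count must be constant within a distance of order $n^{2/3}$ from the mean. For thresholds above the mean, and for all functions of the count when $p=1/2$, the distance is at least $(c_p-\varepsilon)n^{2/3}$.

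Chapter 4 gives the matching design. For every threshold from $pn+(c_p+\varepsilon)n^{2/3}$ up to unanimity, we construct a strictly proper rule under which all the substitutes inequalities are strict. In particular, every fixed supermajority above $p$ is designable. Near the transition, the expected score function is a smoothed and damped version of
$$G(q)=-\min\{1,\ L/\log(1/q)\},$$
where $q$ is the probability of the event and $L$ is of order $n^{1/3}$. Section 4.4 treats gaussian signals, where the transition is at $\sqrt{n\log n}$.

The exponent has an informal explanation. Let $d=t-pn$. For the last few votes to be substitutes, $G$ must keep its curvature down to probabilities with $\log(1/q)$ of order $n/d$. For the earlier votes to be substitutes, its curvature must fade below the prior, where $\log(1/q)$ is of order $d^2/n$. These demands are compatible only when $d^3$ is at least of order $n^2$.

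## 1.2 Related Work

The closest work is Anunrojwong (2018). We use his model of independent exchangeable signals and his reduction of substitutability to the concavity of one sequence (his Theorem 4.2). His Proposition 4.3 is the case $t=n$ of our design problem. To our knowledge, no other family of thresholds had been shown to be designable, apart from its mirror image $t=1$, and no transition had been identified.

The definition of substitutes and the design question are due to Chen and Waggoner (2016), building on Börgers et al. (2013). They show that design is not always possible, and that independent signals are complements whenever the Bregman divergence of $G$ is jointly convex. The principle that curvature should sit near the prior is discussed by Anunrojwong (2018), and our construction is a quantitative form of it.

Anunrojwong et al. (2019) test substitutability of two signals under a given piecewise linear $G$. Shah et al. (2026) show that, in a fixed finite decision problem, substitution requires beliefs to cross a decision boundary. Neither asks whether a suitable $G$ exists. Submodular surrogates (Chen et al., 2015) and goal values of Boolean functions (Bach et al., 2016) also involve designing a submodular objective, but there the objective need not be a function of the posterior.

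# Chapter 2. Definitions and Background

## 2.1 Settings

Fix $p\in(0,1)$, and write $\bar p=1-p$ and $\sigma^2=p\bar p$. The signals $A_1,\dots,A_n$ are independent bits, each equal to 1 with probability $p$. Let $S_k=A_1+\dots+A_k$ and $b_k(i)=\mathbb P(S_k=i)$.

**Definition 2.1 (Symmetric Outcome).** A *symmetric outcome* is $E=f(S_n)$ for a nonconstant $f:\{0,\dots,n\}\to\{0,1\}$. A *pivot* is an $m$ with $f(m)\ne f(m+1)$. The *margin* is the distance from $pn$ to the nearest pivot.

A proper scoring rule for $E$ corresponds to a convex expected score function $G:[0,1]\to\mathbb R$, and strictly proper rules correspond to strictly convex $G$ (Savage, 1971; Gneiting and Raftery, 2007). The value of a set of signals is the expectation of $G$ at the resulting posterior probability of $E=1$. The signals are *weak substitutes* if this set function is submodular.

**Definition 2.2 (Designable).** An outcome is *designable* if the signals are weak substitutes for some convex $G$ that is not affine. It is *strictly designable* if $G$ can be taken strictly convex with all the substitutes inequalities strict.

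Let $H(q)=(1-q)G(0)+qG(1)-G(q)$. Let $U_j$ be the expectation of $H$ at the posterior when $j$ signals are hidden and the other $n-j$ are known. By symmetry, the signals are weak substitutes if and only if
$$\Delta^2U_j:=U_{j+2}-2U_{j+1}+U_j\ge0\qquad(0\le j\le n-2).\tag{2.1}$$
If $G$ is not affine, we may normalize $H(1/2)=1$, and then concavity gives $2\min(q,1-q)\le H(q)\le2$. Since $U_0=0$, condition (2.1) implies
$$jU_1\le U_j\le (j/n)U_n\le 2j/n.\tag{2.2}$$

Throughout, $c$ and $C$ are positive constants independent of $n$. To prove an estimate uniformly, we prove it along an arbitrary sequence with $n\to\infty$, passing to subsequences freely.

## 2.2 Binomial Tails

For $0\le y\le\bar p$, let
$$I(y)=(p+y)\log\frac{p+y}{p}+(\bar p-y)\log\frac{\bar p-y}{\bar p}.$$
For $y<\bar p$, put $\theta=I'$, $v=(p+y)(\bar p-y)=1/\theta'$ and $\Lambda=y\theta-I$. Note that $I(\bar p)=\log(1/p)$, and that $I(y)\sim y^2/(2\sigma^2)$ as $y\to0$. We set $e^{-\theta(\bar p)}=0$.

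Let $T_j(r)$ be the probability that at most $r$ of $j$ signals are 0.

**Lemma 2.3.** *Let $0\le r<\bar pj$ and $y=\bar p-r/j$. Put $\rho_r=T_j(r-1)/T_j(r)$, with $\rho_{-1}=0$, and $\beta_r=\frac{rp}{(j-r+1)\bar p}$.*

1. *We have $\rho_r\le\beta_r\le1-y$ and $0\le\rho_r-\rho_{r-1}\le\frac{p}{\bar p(p+y)^2j}\le\frac1{\sigma^2j}$.*
2. *We have $\log(1/T_j(r))\ge jI(y)\ge2jy^2$. If $jy^2\to\infty$, then $\rho_r=e^{-\theta(y)}+o(y)$ and $\log(1/T_j(r))\sim jI(y)$.*

The proof is in Appendix A.1.

## 2.3 The Critical Constant

For $0<y<\bar p$ and $s\ge0$, define
$$Q(s,y)=sy^2+s^2I(y)\int_y^{\bar p}\frac{z^2e^{s(z-y)}}{I(z)}\,dz-\frac{I(y)}{\theta(y)}.$$
This is strictly increasing in $s$ and has a unique root $s(y)>0$. The root is continuous in $y$, and
$$s(y)<J(y):=\frac{I(y)}{\theta(y)y^2}.$$
Since $J(y)I(y)\to0$ at both ends of $(0,\bar p)$, the following maximum is attained.

**Definition 2.4 (Critical Constant).**
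$$\kappa_p=\max_{0<y<\bar p}s(y)I(y),\qquad c_p=(2\sigma^4\kappa_p)^{1/3}.$$
We write $y^*$ for a maximizer and $s^*=s(y^*)$.

Numerical evaluation gives $\kappa_{1/2}\approx0.399$ and $c_{1/2}\approx0.368$. No proof uses these values.

# Chapter 3. Obstructions to Substitutability

In this chapter we show that no scoring rule works when the margin is small.

**Theorem 3.1.** *There is $c>0$, depending only on $p$, such that the following hold for every $\varepsilon>0$ and all sufficiently large $n$.*

1. *Every designable symmetric outcome has margin at least $cn^{2/3}$.*
2. *If $t\ge pn$ and $\mathbf 1[S_n\ge t]$ is designable, then $t\ge pn+(c_p-\varepsilon)n^{2/3}$.*
3. *If $p=1/2$, every designable symmetric outcome has margin at least $(c_{1/2}-\varepsilon)n^{2/3}$.*

Section 3.1 studies a continuous design problem, and Section 3.2 shows that it is the limit of (2.1).

## 3.1 A Limiting Design Problem

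A *profile* is a bounded nonincreasing function $h:(0,\infty)\to[0,\infty)$. Define
$$F[h](s)=\int_0^{\bar ps}e^x\,h\big(sI(x/s)\big)\,dx.$$
We use two families of profiles.

The first consists of the steps $\mathbf 1_{(0,\ell)}$ for $0<\ell\le\infty$. Up to a null set, every profile is a mixture of steps. We have $F[\mathbf 1_{(0,\ell)}]=e^{x_\ell}-1$, where
$$x_\ell(s)=\max\{x\in[0,\bar ps]:sI(x/s)\le\ell\}.$$
The function $x_\ell$ is concave, because $sI(x/s)$ is jointly convex. If $sI(y)=\ell$ with $y<\bar p$, then $x_\ell=sy$ and $dy/ds=-I/(s\theta)$. Hence $x_\ell'=\Lambda/\theta$ and
$$F[\mathbf 1_{(0,\ell)}]''(s)=e^{sy}\Big(\frac{\Lambda^2}{\theta^2}-\frac{I^2}{sv\theta^3}\Big).\tag{3.1}$$

The second family is $h_B(\ell)=1/\max(\ell,B)$ for $B>0$, with $h_\infty=0$. Here $F[h_B](s)=\int_0^{\bar p}e^{sz}\min\{s/B,1/I(z)\}\,dz$. Differentiating twice gives
$$F[h_B]''(s)=\begin{cases}\bar p^2e^{\bar ps}/B&\text{if }sI(\bar p)\le B,\\ e^{sy}Q(s,y)/(Bs)&\text{if }sI(y)=B\text{ with }y<\bar p.\end{cases}$$
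This is continuous in $s$. By Definition 2.4,
$$F[h_B]''>0\ \text{ on }[0,\infty)\ \text{ for }\kappa_p<B<\infty,\qquad F[h_{\kappa_p}]''(s^*)=0.\tag{3.2}$$

We also need an inequality about the rate function, proved in Appendix A.2.

**Lemma 3.2.** *On $(0,\bar p)$, we have $v\Lambda^2\le y^2I$, and $J$ is decreasing.*

The next proposition shows that no profile does better than $h_{\kappa_p}$.

**Proposition 3.3.** *Let $0<\kappa<\kappa_p$. Let $h$ be a nonzero profile such that $h(\infty)=0$ and $u\mapsto h(\kappa/u)$ is convex on $(0,1)$. Then $F[h]$ is not convex.*

*Proof.* For $\ell>\kappa$, write $h(\ell)=\psi(1/\ell)$, where $\psi$ is convex and nondecreasing on $[0,1/\kappa)$ and $\psi(0)=0$. On $[\kappa_p,\infty)$, the function $-\ell^2h'(\ell)=\psi'(1/\ell)$ is bounded and nonincreasing. Therefore, almost everywhere,
$$h=\int_{(0,\kappa_p]}\mathbf 1_{(0,\ell)}\,\nu(d\ell)+\int_{(\kappa_p,\infty]}(h_{\kappa_p}-h_B)\,\pi(dB)$$
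for finite nonnegative measures $\nu$ and $\pi$. Moreover $\nu\ne0$. Otherwise $\psi$ would be constant on $[1/\kappa_p,1/\kappa)$, which forces $\psi=0$ and $h=0$.

Near $s^*$, the second derivatives of $F$ for all these components are continuous and uniformly bounded. We may therefore differentiate under the integrals. By (3.2), the second integral contributes at most 0 to $F[h]''(s^*)$.

In the first integral, $s^*I(y)=\ell\le\kappa_p$ gives $y\le y^*$. By Lemma 3.2,
$$\frac{I^2}{v\theta\Lambda^2}\ge J(y)\ge J(y^*)>s^*.$$
So (3.1) is negative at $s^*$ for every $\ell\le\kappa_p$, and $F[h]''(s^*)<0$. □

## 3.2 Passing to the Limit

*Proof of Theorem 3.1.* Consider a sequence of designable symmetric outcomes with margins $d=O(n^{2/3})$ and normalized functions $H$. Put
$$\lambda=\frac d{\sigma^2n},\qquad\kappa=\lim\frac{\lambda d^2}{2\sigma^2n}=\lim\frac{d^3}{2\sigma^4n^2}.$$
It suffices to show that $\kappa>0$, and that $\kappa\ge\kappa_p$ in the settings of parts 2 and 3.

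**Step 1: the margin exceeds $\sqrt n$.** When one signal is hidden and the revealed count is a pivot, the posterior is $p$ or $\bar p$. So
$$U_1\ge2\min(p,\bar p)\sum_{m\text{ pivot}}b_{n-1}(m).\tag{3.3}$$
By (2.2), every pivot has $b_{n-1}(m)=O(1/n)$. The local limit theorem gives $d/\sqrt n\to\infty$, so $1/\lambda=o(\sqrt n)$. Also $\lambda\log n\to0$.

Relabel the outcome so that $f=0$ near $pn$. With $q=e^{-\ell/\lambda}$, the functions $H(q)/(1-q)$ and $H(1-q)/(1-q)$ are nonincreasing in $\ell$, by concavity of $H$. By Helly's selection theorem, along a subsequence they converge pointwise to profiles $h,\bar h\le2$, respectively.

**Step 2: order $1/\lambda$ hidden signals.** Let $b$ be the largest value of $b_{n-1}$ at a pivot. Let $a_+$ and $a_-$ be the integers nearest to $pn$, above and below it, at which $b_{n-1}\le b$. No pivot lies strictly between them, and one of them is a pivot. Stirling's formula gives $|a_\pm-pn|\sim d$ and $b_{n-1}(a_\pm)\sim b$.

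Fix $s>0$ and let $j=\lfloor s/\lambda\rfloor$. Give a revealed count $i$ the coordinate
$$z=\begin{cases}\lambda(i+pj-a_+)&\text{if }i+pj\ge pn\quad\text{(upper side)},\\ \lambda(a_--i-pj)&\text{otherwise}\quad\text{(lower side)}.\end{cases}$$
Pivots receive coordinates in the same way, with $j=0$. We have
$$\frac{b_k(i+1)}{b_k(i)}=\frac{(k-i)p}{(i+1)\bar p},\qquad\frac{b_{k-1}(i)}{b_k(i)}=\frac{k-i}{k\bar p}.$$
These ratios show that $b_{n-j}(i)\sim be^{-z}$, uniformly for bounded $z$. By log-concavity, on each side the probability that $z\ge z_0$ is $(e^{-z_0}+o(1))b/\lambda$.

The outcome is already decided unless $z\ge-s-o(1)$. Hence $U_j=O(b/\lambda)$, and $U_1=O(b)$ by (2.2). By (3.3), each bounded range of coordinates contains a bounded number of pivots. Along a subsequence, the pivot coordinates on the two sides converge to locally finite sets $Z_\pm\subset[0,\infty)$, at least one of which contains 0. We may also assume that the value of $f$ on each gap of $Z_\pm$ stabilizes.

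Consider a coordinate $z$ inside a gap, and let $q$ be the posterior probability that $E$ differs from the value of $f$ on that gap. This probability is at least the binomial probability of just crossing either neighbouring pivot, and at most the sum of the two tails. Since $\lambda\log j\to0$, for almost every $z$ the quantity $\lambda\log(1/q)$ tends to the smaller of two costs:

- Moving the count up by $x/\lambda$ costs $sI(x/s)$. If $x>\bar ps$, it is impossible.
- Moving it down by $x/\lambda$ costs $s\bar I(x/s)$. If $x>ps$, it is impossible.

Here bars on $I$, $F$ and $x_\ell$ indicate that $p$ and $\bar p$ are exchanged. If neither move is possible, then $q=0$. Dominated convergence gives
$$\lambda U_{\lfloor s/\lambda\rfloor}/b\ \longrightarrow\ W(s)=\omega_+F[h](s)+\omega_-\bar F[h](s)+R(s).\tag{3.4}$$
Here $\omega_\pm=e^{-\min Z_\pm}$, taken to be 0 if $Z_\pm$ is empty. The remainder $R$ collects the coordinates $z>\min Z_\pm$, and $0\le R\le4$.

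By (2.1), $W$ is convex. By (2.2) and (3.3), $W(s)\ge2\min(p,\bar p)s$. Since $R$ is bounded, $h$ is nonzero.

**Step 3: order $n$ hidden signals.** Fix $u\in(0,1)$ and let $j=\lfloor un\rfloor$. With probability tending to 1, the revealed count is within $o(d)$ of its mean. The posterior $q$ of $E=1$ is then at least one binomial probability at distance $(1+o(1))d$ from the mean of the hidden count. It is at most the sum of the two tails beyond $(1-o(1))d$. Thus $q\to0$ and $\lambda\log(1/q)\to\kappa/u$ in probability.

By (2.2), it follows that $h(\ell)\le2u$ whenever $\ell>\kappa/u$. Since $u$ is arbitrary and $h\ne0$, we get $\kappa>0$ and $h(\infty)=0$. This proves part 1.

Furthermore, $U_{\lfloor un\rfloor}\to h(\kappa/u)$ for all but countably many $u$. A monotone function that agrees with a convex function off a countable subset of $(0,1)$ agrees with it everywhere on $(0,1)$. So $u\mapsto h(\kappa/u)$ is convex.

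**Step 4: the remainder is concave.** In part 2, we have $Z_+=\{0\}$ and $Z_-=\emptyset$. Decomposing $\bar h$ into steps writes $R$ as a mixture of the concave functions $1-e^{-\bar x_\ell(s)}$.

In part 3, we have $\bar I=I$ and $\bar F=F$. For the step $\mathbf 1_{(0,\ell)}$, a gap $(z_1,z_2)$ with $z_2\le\infty$ contributes $\Gamma(x_\ell(s))$ to $R$, where $\Gamma(0)=0$ and
$$\Gamma'(x)=\big(e^{-z_1-x}+e^{-z_2+x}\big)\,\mathbf 1[2x<z_2-z_1].$$
This derivative is nonnegative and nonincreasing, so the contribution is concave in $s$.

In both cases $R$ is concave, and (3.4) shows that $F[h]$ is convex. Proposition 3.3 gives $\kappa\ge\kappa_p$. □

# Chapter 4. Designing to Create Substitutability

We now show that the constant $c_p$ can be achieved.

**Theorem 4.1.** *For every $\varepsilon>0$ and all sufficiently large $n$, the outcome $\mathbf 1[S_n\ge t]$ is strictly designable for every integer $t$ with $pn+(c_p+\varepsilon)n^{2/3}\le t\le n$.*

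Combining this with Theorem 3.1, and flipping all bits for thresholds below the mean, gives the classification.

**Corollary 4.2.** *Fix $p$ and $\varepsilon>0$, let $n$ be sufficiently large, and let $1\le t\le n$. The outcome $\mathbf 1[S_n\ge t]$ is not designable if*
$$-c_{\bar p}+\varepsilon<(t-pn)/n^{2/3}<c_p-\varepsilon.$$
*It is strictly designable if this ratio is greater than $c_p+\varepsilon$ or less than $-c_{\bar p}-\varepsilon$. For $p=1/2$, the least margin of a designable symmetric outcome is $(c_{1/2}+o(1))n^{2/3}$.*

Section 4.1 defines the rule. Sections 4.2 and 4.3 verify (2.1) for few and for many hidden signals.

## 4.1 The Expected Score Function

Put $d=t-pn$ and $\lambda=d/(\sigma^2n)$. Fix constants $\kappa_p<\kappa_1<\kappa_2<\kappa_3$, depending only on $p$ and $\varepsilon$, with $d^3/(2\sigma^4n^2)\ge\kappa_3$. Choose a scale $\tau$ as follows.

- **Case A.** If $\lambda\le(\log n)^{-1/4}$, let $\tau=\lambda$.
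- **Case B.** Otherwise, let $\tau=(\log n)^{-1/2}$, so that $\tau/\lambda\to0$.

In both cases, for large $n$,
$$\tau\le\lambda,\qquad\tau\to0,\qquad\tau d\ge cn^{1/3},\qquad\frac{\tau d^2}{2\sigma^2n}\ge\kappa_3.\tag{4.1}$$

Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,\kappa_1]$ and to 1 on $[\kappa_2,\infty)$. For a constant $\delta\in(0,1]$ to be chosen in Lemma 4.3, define
$$g(\ell)=\chi(\ell)\frac{e^{-\delta\ell}}{\ell^2},\qquad h(\ell)=\int_\ell^\infty g,\qquad\varphi(q)=h\big(\tau\log(1/q)\big),\qquad\varphi(0)=0.$$
Our expected score function is $G=-\varphi$. Thus $U_j$ is the expectation of $\varphi$ at the posterior, minus a constant.

For $\ell'\ge\ell$ we have $g(\ell')\ge g(\ell)e^{-(\delta+2/\ell)(\ell'-\ell)}$. Together with direct differentiation, this gives
$$g\le(\delta+2/\ell)h,\qquad-Ch\,\mathbf 1[\ell\le\kappa_2]\le h''\le(\delta+2/\ell)g,\tag{4.2}$$
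with $C$ independent of $\delta$. For $\ell\ge\kappa_2$ we also have
$$h''=(\delta+2/\ell)g,\qquad g\ge\delta h,\qquad|h'''|+|h''''|\le Cg.\tag{4.3}$$
Since $q^2\varphi''(q)=\tau^2h''-\tau g\le0$ for small $\tau$, the function $G$ is convex.

When $j$ signals are hidden, describe the state by its *slack* $r$, the number of further zeros that the event $E=1$ can tolerate. The posterior is $T_j(r)$, and the state has probability $w_j(r)=b_{n-j}(t-j+r)$.

## 4.2 Few Hidden Signals

In this range we hold the slack fixed. The weights $w_j(r)$ then grow roughly geometrically in $j$, and this growth supplies the convexity.

**Lemma 4.3.** *There is $\delta>0$ such that, for all sufficiently large $n$, we have $\Delta^2U_j>0$ for $0\le j\le d/2$.*

*Proof.* In this proof, constants do not depend on $\delta$. Fix $0\le r\le n-t$, as other slacks contribute nothing, and write $w_j=w_j(r)$ and $\varphi_j=\varphi(T_j(r))$. Define $\alpha,\alpha'$ by $w_{j+1}=(1+\alpha)w_j$ and $w_{j+2}=(1+\alpha')w_{j+1}$. Then
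$$\alpha=\frac{d-\bar pj+r}{p(n-j)}\in\Big[\frac{\bar p\lambda}2,\ \frac{\bar p}p\Big],\qquad\alpha'=\alpha-O(1/n).$$
Since $n\alpha^2\to\infty$, the product rule for differences gives
$$\frac{\Delta^2(w\varphi)_j}{w_j}=(1+o(1))\alpha^2\varphi_j+2(1+\alpha)\alpha'\Delta\varphi_j+(1+\alpha)(1+\alpha')\Delta^2\varphi_j.\tag{4.4}$$

Let $L_j=\log(1/T_j(r))$, $\ell=\tau L_j$ and $s=\tau j$. Call the state *flat* if $\tau L_{j+2}\le\kappa_1$. For a flat state, $\Delta\varphi_j=\Delta^2\varphi_j=0$, and (4.4) is positive.

Suppose the state is not flat. The increments of $L_j$ lie in $[0,\log(1/p)]$, so $\ell\ge\kappa_1/2$ and $s\ge c$. Since $T_j(r)\to0$, the central limit theorem shows that $y=\bar p-r/j$ is positive and $jy^2\to\infty$. Apply the recursion $T_{j+1}(r)=pT_j(r)+\bar pT_j(r-1)$ and Lemma 2.3 to get
$$a:=\Delta L_j=-\log(p+\bar p\rho_r)=\log(1+y/p)+o(y),$$
$$0\le\Delta^2L_j=-\log\Big(1-\frac{\bar p^2\rho_r(\rho_r-\rho_{r-1})}{(p+\bar p\rho_r)^2}\Big)\le\frac1j\Big(\frac{\bar p-y}{p+y}+o(1)\Big).$$
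In particular, $a\le C\min\{1,\sqrt{\ell/s}\}$. By the mean value theorem,
$$\Delta\varphi_j=\tau ah',\qquad\Delta^2\varphi_j=\tau^2a^2h''+\tau h'\Delta^2L_j,\tag{4.5}$$
where the derivatives are evaluated at points of $[\ell,\ell+C\tau]$. By (4.2), $\Delta\varphi_j\ge-C\tau(\delta+s^{-1/2})\varphi_j$ and $\Delta^2\varphi_j\ge-C\tau^2\varphi_j/s$. Hence
$$\frac{\Delta^2(w\varphi)_j}{\alpha^2w_j\varphi_j}\ge1-o(1)-C\frac\tau\lambda\Big(\delta+\frac1{\sqrt s}+\frac1s\Big).$$
This is positive in Case B. It is also positive in Case A if $\delta\le\delta_0$ and $s\ge s_0$, for suitable constants $\delta_0$ and $s_0$. In these situations, summing over $r$ proves the claim.

It remains to treat Case A with $s\le s_0$. When $\delta=0$, we have $h=\int h_B\,\chi'(B)\,dB$, so $F[h]''>0$ on $[0,s_0]$ by (3.2). Substituting $z=\bar ps-x$ in the definition of $F$ gives
$$F[h](s)+h(0)=\int_0^\infty e^{\bar ps-z}h(sI(y))\,dz,\qquad y=(\bar p-z/s)_+.$$
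For fixed $z$ with $y>0$, the first two $s$-derivatives of $sI(y)$ are $\log(1+y/p)$ and $(\bar p-y)/((p+y)s)$. Since $h$ is constant near 0, we obtain
$$F[h]''(s)=e^{\bar ps}\int_0^\infty e^{-z}\Big[\bar p^2h+2\bar p\,ah'+a^2h''+\frac{\bar p-y}{(p+y)s}h'\Big]dz,\tag{4.6}$$
where now $a=\log(1+y/p)$ and $h,h',h''$ are evaluated at $sI(y)$. As $\delta\to0$, this converges uniformly on $[0,s_0]$ to its value at $\delta=0$. Fix $\delta\in(0,\delta_0]$ so that $F[h]''>0$ on $[0,s_0]$.

Take a sequence along which $s$ converges. If the limit is 0, all states are eventually flat. Otherwise, for bounded $z=\lambda r$, we have $w_j(r)/w_j(0)\sim e^{-z}$, $\alpha\sim\bar p\lambda$, and $\ell-sI(y)\to0$. States with $r\ge\bar pj$ are flat and contribute positively. For the other states, $\Delta^2(w\varphi)_j/(\lambda^2w_j(0))$ is uniformly bounded below. Since $h'\le0$, the upper bound on $\Delta^2L_j$ gives a lower bound in (4.5). Fatou's lemma and (4.4)–(4.6) now yield, at the limiting $s$,
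$$\liminf\frac{\Delta^2U_j}{\lambda w_j(0)}\ge e^{-\bar ps}F[h]''(s)>0.\qquad\square$$

## 4.3 Many Hidden Signals

From now on $\delta$ is fixed and $d/2\le j\le n-2$, so that $\tau j\to\infty$. We condition on all but $j+2$ signals and study the interaction of two further signals. With $q_i=T_j(r-i)$, define
$$\begin{aligned}D(r)={}&\varphi(p^2q_0+2p\bar pq_1+\bar p^2q_2)-2p\,\varphi(pq_0+\bar pq_1)-2\bar p\,\varphi(pq_1+\bar pq_2)\\&+p^2\varphi(q_0)+2p\bar p\,\varphi(q_1)+\bar p^2\varphi(q_2).\end{aligned}$$
With $w=w_{j+2}$, we have
$$\Delta^2U_j=\sum_{r\ge0}w(r)D(r),\qquad D(r)\ge-2\varphi(q_0).$$

**Lemma 4.4.** *Fix $\eta>0$. Suppose that $r\ge0$, that $y=\bar p-r/j>0$, and that $\tau jI(y)\ge\kappa_2$. In Case A, suppose also that $r\ge\eta j$. Then $D(r)\ge cj^{-2}\varphi(q_0)$ for all sufficiently large $n$.*

*Proof.* We sketch the idea here and give the full proof in Appendix A.3. If $q_0,q_1,q_2$ formed a geometric progression, the two signals would multiply the posterior by independent factors, and $D$ would be positive. The departure from a geometric progression costs a term that cancels the $2/\ell$ in $h''=(\delta+2/\ell)g$ to leading order. The term $\delta g$ survives. □

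**Lemma 4.5.** *For all sufficiently large $n$, we have $\Delta^2U_j>0$ for $d/2\le j\le n-2$.*

*Proof.* Two groups of states are not covered by Lemma 4.4. We show that each group is outweighed by one state that is covered.

*States with large posterior.* Write $x=\bar pj-r$, and define $x_0>0$ by $\tau jI(x_0/j)=\kappa_2$. The first group consists of the states with $x<x_0$. We have $x_0\sim\sigma\sqrt{2\kappa_2j/\tau}=o(j)$, and $x_0\le(\sqrt{\kappa_2/\kappa_3}+o(1))d$ by (4.1).

Fix $\gamma>0$ with $(1+\gamma)^2\kappa_2<\kappa_3$, and choose a slack $r_1$ with $x=(1+\gamma)x_0+O(1)$. Then $\varphi(T_j(r_1))\ge c$ by Lemma 2.3, and Lemma 4.4 gives $D(r_1)\ge c/n^2$.

For $r\ge r_1$, the revealed count exceeds its mean by $d-x-2\bar p\ge cd$. Therefore $w(r+1)\le(1-c\lambda)w(r)$. Every state with $x<x_0$ thus satisfies
$$w(r)\le e^{-c\lambda x_0}w(r_1)\le e^{-cn^{1/6}}w(r_1),$$
because $\lambda x_0\ge c\sqrt{\lambda d}$. At most $n$ states have positive weight, and $D$ is bounded. So this group contributes at least $-\frac12w(r_1)D(r_1)$.

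*States with small slack.* In Case A, we must also treat $0\le r<\eta j$, where $\eta$ is a small constant that we now choose. Let $r_2=\lceil2\eta j\rceil$. If $r<r_2$ and $w(r)>0$, then
$$\frac{w(r+1)}{w(r)}=\frac{(n-t-r)p}{(t-j-1+r)\bar p}\ge\frac{(n-t)p}{t\bar p}=\frac{1-p\lambda}{1+\bar p\lambda}\ge e^{-2\lambda}.$$
The first inequality holds because $r/(n-t)\le(j+1-r)/t$ for small $\eta$.

Next, $\rho_{r+1}\le C\eta$ by Lemma 2.3. Since $g\ge\delta h$, we get $\varphi(T_j(r))\le(C\eta)^{\delta\lambda}\varphi(T_j(r+1))$. Choose $\eta$ with $(C\eta)^\delta\le e^{-3}$. Then $w(r)\varphi(T_j(r))$ grows by a factor of at least $e^\lambda$ at each step up to $r_2$. For $r<\eta j$, it follows that
$$w(r)\varphi(T_j(r))\le e^{-cn^{1/3}}w(r_2)\varphi(T_j(r_2)).$$
By Lemma 4.4 at $r_2$, this group contributes at least $-\frac12w(r_2)D(r_2)$.

All remaining states have $D(r)>0$. Finally, the state $r=n-t$ has positive weight. If it belongs to one of the two groups, then the corresponding $r_i$ has positive weight as well. So the sum is strictly positive. □

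*Proof of Theorem 4.1.* By Lemmas 4.3 and 4.5, all the inequalities (2.1) are strict for $G=-\varphi$. They remain strict after adding a small positive multiple of $q^2$, which makes $G$ strictly convex. □

## 4.4 Gaussian Signals

The obstruction in Chapter 3 arises from the last $1/\lambda$ signals, at deviations where the central limit theorem does not apply. A single gaussian signal can produce an arbitrarily extreme posterior, and this changes the answer. Definition 2.2 and conditions (2.1) and (2.2) apply without change.

**Theorem 4.6.** *Let $A_1,\dots,A_n$ be independent standard gaussians, and let $E=\mathbf 1[A_1+\dots+A_n\ge t]$. For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, the outcome is not designable if $t^2\le(1-\varepsilon)n\log n$, and it is strictly designable if $t^2\ge(1+\varepsilon)n\log n$.*

The proof is in Appendix A.4. At the gaussian transition, the less likely outcome has probability $n^{-1/2+o(1)}$. At the binary transition, it has probability $\exp(-\Theta(n^{1/3}))$.

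# Chapter 5. Discussion and Future Work

For large electorates of independent, identically distributed voters, we have determined which thresholds are designable, up to a window of width $o(n^{2/3})$. Three questions remain open.

## 5.1 Other Outcomes and Signals

When $p\ne1/2$, Theorem 3.1 gives the order of the least margin for general symmetric outcomes, but not the constant. The remainder $R$ in (3.4) need not be concave in that case, so a non-monotone outcome might do better than a threshold. It would also be interesting to know how the tails of a general signal distribution determine the location of the transition.

## 5.2 Stronger Notions of Substitutes

Strong substitutes are weak substitutes, so our impossibility results apply to them too. Our constructions establish only the weak notion. The immediate-revelation theorem of Chen and Waggoner (2016) assumes strong substitutes, and we do not know which thresholds can be designed in that sense.

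# Appendix A. Full Proofs

## A.1 Proof of Lemma 2.3

*Proof.* Let $\mu_k$ be the probability of exactly $k$ zeros among $j$ signals. Then $\beta_k=\mu_{k-1}/\mu_k$ is increasing and convex in $k$. The ratio $\rho_r$ is the average of $\beta_0,\dots,\beta_r$ with weights proportional to $\mu_k$. Hence
$$\rho_r\le\beta_r\le e^{-\theta(y)}=1-\frac y{(p+y)\bar p}\le1-y.$$
For $r\ge1$, computing $\mu_{r-1}/T_j(r)$ in two ways gives $\rho_r(1-\rho_{r-1})=\beta_r(1-\rho_r)$. Equivalently,
$$\rho_r(\rho_r-\rho_{r-1})=(1-\rho_r)(\beta_r-\rho_r).\tag{A.1}$$
So $\rho_r$ is nondecreasing in $r$. Summation by parts then gives
$$\beta_r-\rho_r=\sum_{i=1}^r(\beta_{r-i+1}-\beta_{r-i})\frac{T_j(r-i)}{T_j(r)}\le(\beta_r-\beta_{r-1})\frac{\rho_r}{1-\rho_r}.\tag{A.2}$$
Together, (A.1) and (A.2) yield $\rho_r-\rho_{r-1}\le\beta_r-\beta_{r-1}\le pj/(\bar p(j-r)^2)$. This proves part 1, the case $r=0$ being trivial.

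The first claim of part 2 is the Chernoff bound and Pinsker's inequality. By (A.2), $\beta_r-\rho_r=O(1/(jy))$, and clearly $e^{-\theta}-\beta_r=O(1/j)$. Both are $o(y)$ when $jy^2\to\infty$. Finally, $T_j(r)=\mu_r/(1-\rho_r)$, where $1-\rho_r=O(y)$ and Stirling's formula gives $\mu_r\ge cj^{-1/2}e^{-jI(y)}$. Hence $\log(1/T_j(r))\le jI(y)+\log(Cy\sqrt j)\sim jI(y)$. □

## A.2 Proof of Lemma 3.2

*Proof.* We have
$$\theta=\int_0^y\frac{dz}{v(z)},\qquad I=\int_0^y\frac{y-z}{v(z)}\,dz,\qquad\Lambda=\int_0^y\frac z{v(z)}\,dz.$$
The function $v$ is concave and positive, which has two consequences.

First, $v(z)\le v(y)-v'(y)(y-z)$. Dividing by $v(z)$ and integrating gives $y\le v\theta-v'I$.

Second, $v(z)\ge v(y)/2$ for $y/2\le z\le y$. Therefore
$$\Lambda-I\le\int_{y/2}^y\frac{2z-y}{v(z)}\,dz\le\frac{y^2}{2v}.$$

Combining the two,
$$\Big(\frac{y^2I}v-\Lambda^2\Big)'=\frac yv\Big(y\theta-\frac{yv'I}v-2(\Lambda-I)\Big)\ge\frac yv\Big(\frac{y^2}v-\frac{y^2}v\Big)=0.$$
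The expression being differentiated vanishes at 0, so $v\Lambda^2\le y^2I$. Using $y\theta=I+\Lambda$, we also get
$$I\theta y^2(\log J)'=y^2\theta^2-\frac{y^2I}v-2Iy\theta=\Lambda^2-I^2-\frac{y^2I}v<0.\qquad\square$$

## A.3 Proof of Lemma 4.4

*Proof.* Write $\rho=\rho_r$ and $\ell=\tau\log(1/q_0)\ge\tau jI(y)\ge\kappa_2$. Every posterior below is at most $q_0$, so (4.3) applies to all of them. Also $jy^2\to\infty$, since $jI(y)\ge\kappa_2/\tau$.

Let $D_0$ be the value of $D$ with $q_2$ replaced by $\hat q=\rho^2q_0$. By Lemma 2.3,
$$0\le\hat q-q_2\le\frac{\rho q_0}{\sigma^2j}.\tag{A.3}$$

**The main term.** Suppose $\rho>0$. Let $M$ equal $m_+=1/(p+\bar p\rho)$ with probability $p$, and $\rho m_+$ otherwise, so that $\mathbb EM=1$. Define $P\varphi(q)=\mathbb E\varphi(qM)$ and $\mathcal D\varphi(q)=q^2\varphi''(q)$. Then $D_0=(P-1)^2\varphi(\tilde q)$, where $\tilde q=q_0/m_+^2$. Taylor's formula gives
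$$(P-1)\varphi(q)=\int\mathcal D\varphi(qm)\,k(m)\,dm,\qquad k(m)=\frac{\mathbb E(M-m)_+-(1-m)_+}{m^2}\ge0.$$
The kernel $k$ is supported on $[\rho m_+,m_+]$. Taking $\varphi=-\log$ shows that its mass is $\mathbb E\log(1/M)$. Since $\mathcal D$ commutes with dilations,
$$D_0=\iint\mathcal D^2\varphi(\tilde qmm')\,k(m)k(m')\,dm\,dm',\tag{A.4}$$
and by (4.3),
$$\mathcal D^2\varphi=\tau^2h''+2\tau^3h'''+\tau^4h''''=(1+O(\tau))\,\tau^2h''>0.$$

**The correction.** For $q_2\le z\le\hat q$, put
$$z_0=z,\qquad z_1=pq_1+\bar pz,\qquad z_2=p^2q_0+2p\bar pq_1+\bar p^2z.$$
Differentiating $D$ with respect to $q_2$ gives
$$D_0-D=\bar p^2\int_{q_2}^{\hat q}\big[\varphi'(z_2)-2\varphi'(z_1)+\varphi'(z_0)\big]\,dz.\tag{A.5}$$
Passing to a subsequence, it suffices to consider two cases.

**Case 1: $y\to0$.** Here $\zeta:=1-\rho\sim y/\sigma^2$. The mass of $k$ is asymptotic to $\operatorname{Var}(M)/2\sim\sigma^2\zeta^2/2\sim I(y)$. All arguments in (A.4) and (A.5) are $(1+o(1))q_0$. With $g=g(\ell)$ and $I=I(y)$, it follows that
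$$D_0=(1+o(1))\,\tau^2I^2(\delta+2/\ell)\,g.$$
Since $1/j=o(\zeta^2)$, (A.3) gives $z_1-z_0\sim p\zeta q_0$ and $z_2-2z_1+z_0\sim p^2\zeta^2q_0$. At the relevant points, $\varphi''\sim-\tau g/q_0^2$ and $\varphi'''\sim2\tau g/q_0^3$. The bracket in (A.5) equals
$$\varphi''\cdot(z_2-2z_1+z_0)+\varphi'''\cdot(z_1-z_0)^2\sim\tau gp^2\zeta^2/q_0,$$
with the derivatives taken at intermediate points. Using (A.3) and $\ell\sim\tau jI$,
$$D_0-D\le(1+o(1))\frac{\tau g\sigma^2\zeta^2}j=(1+o(1))\,\tau^2I^2\,\frac2\ell\,g.$$
Since $\ell\ge\kappa_2$, we conclude that $D\ge(\delta-o(1))\tau^2I^2g$. As $\tau I\ge\kappa_2/j$ and $g\ge\delta\varphi(q_0)$, the claim follows.

**Case 2: $y$ is bounded away from 0.** Then $m_+-1\ge\bar py$, so $k$ has mass at least $c$ on $[1,m_+]$. For $m,m'$ in this interval, $\tilde qmm'\in[p^2q_0,q_0]$. Restricting (A.4) to this region gives $D_0\ge c\tau^2\varphi(q_0)$. By continuity in $\rho$, the same bound holds when $r=0$, and in that case $D=D_0$.

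For $r\ge1$, we use $\varphi'\ge0$ and $\varphi'(z_2)\le\varphi'(z_0)$ in (A.5) to get
$$D_0-D\le2\big(\varphi(\hat q)-\varphi(q_2)\big).$$
If $r\ge\eta j$, then $\rho\ge c$ and $\log(\hat q/q_2)=O(1/j)$. So the right side is $O(\tau/j)\,\varphi(q_0)$.

In Case B, concavity gives $\varphi(q_2)\ge(q_2/\hat q)\varphi(\hat q)$, and $g\ge\delta h$ gives $\varphi(\hat q)\le\rho^{2\delta\tau}\varphi(q_0)$. By (A.3),
$$\varphi(\hat q)-\varphi(q_2)\le\rho^{2\delta\tau}\min\Big\{1,\frac1{\sigma^2j\rho}\Big\}\varphi(q_0)\le(\sigma^2j)^{-2\delta\tau}\varphi(q_0)\le e^{-c\sqrt{\log n}}\varphi(q_0).$$

In either situation $D_0-D=o(\tau^2)\varphi(q_0)$. Hence $D\ge c\tau^2\varphi(q_0)\ge cj^{-2}\varphi(q_0)$. □

## A.4 Proof of Theorem 4.6

*Proof.* By symmetry, assume $t\ge0$. Put $\xi=t/\sqrt n$.

Suppose $\xi^2\le(1-\varepsilon)\log n$. With probability at least $cn^{-1+\varepsilon/2}$, the sum of the first $n-1$ signals is within 1 of $t$. The posterior is then bounded away from 0 and 1. So $nU_1\to\infty$ for any normalized $H$, contradicting (2.2).

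Now suppose $\xi^2\ge(1+\varepsilon)\log n$. Put $\eta=\varepsilon/4$ and $\beta=2+2\eta$. Let $\chi$ be a smooth nondecreasing function that rises from 0 at $1/4$ to 1 at $1/2$, and let
$$h(x)=\int_x^\infty\beta\chi(z)z^{-\beta-1}\,dz.$$
Define $\varphi(\Phi(-\xi x))=h(x)$, where $\Phi$ is the standard gaussian distribution function, and extend $\varphi$ continuously to $[0,1]$. Let $\mathcal A=\frac12(\xi^{-2}\partial_x^2+x\partial_x)$. The sign of $\varphi''$ is that of $\mathcal Ah$, which is nonpositive for large $\xi$. So $G=-\varphi$ is convex.

When a fraction $u$ of the signals is hidden, the posterior is $\Phi(-\xi X)$, where $X=\Xi/\sqrt u$ and $\Xi\sim\mathcal N(1,(1-u)/\xi^2)$. Put $U(u)=\mathbb Eh(X)$ and $U(0)=h(0)\Phi(-\xi)$. Then $U_j=U(j/n)-U(0)$. The heat equation gives
$$U'(u)=-u^{-1}\,\mathbb E\,\mathcal Ah(X),\qquad U''(u)=u^{-2}\,\mathbb E\,(\mathcal A^2+\mathcal A)h(X).$$
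The function $(\mathcal A^2+\mathcal A)h$ vanishes for $x\le1/4$ and is uniformly bounded on $[1/4,1/2]$. For $x\ge1/2$, it equals $(\eta(1+\eta)+o(1))x^{-\beta}$. Since $\mathbb P(1/2\le\Xi\le2)\to1$,
$$u^2U''(u)\ge cu^{1+\eta}-C\,\mathbb P(0\le\Xi\le\sqrt u/2).\tag{A.6}$$

Choose a constant $u_0>0$ so small that, for all $u\le u_0$ and large $n$, the density of $\Xi$ on $[0,\sqrt{u_0}]$ is at most $n^{-1/2-3\eta/2}$. For $1/n\le u\le u_0$, the probability in (A.6) is then at most $n^{-\eta/2}u^{1+\eta}$. For $u\ge u_0$, it tends to 0 uniformly. So $U''>0$ on $[1/n,1)$, and $\Delta^2U_j>0$ for $j\ge1$.

For $j=0$, let $u\in\{1/n,2/n\}$ and split $\mathbb Eh(X)$ into three parts.

- The event $\Xi>\sqrt{u_0}$ contributes $(1+o(1))u^{1+\eta}$.
- The event $0<\Xi\le\sqrt{u_0}$ contributes at most $n^{-1/2-3\eta/2}\sqrt u\int_0^\infty h=o(u^{1+\eta})$.
- The event $\Xi\le0$ contributes $h(0)\Phi(-\xi/\sqrt{1-u})=U(0)+O(un^{-1/2})$.

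Hence $\Delta^2U_0=(2^{1+\eta}-2+o(1))\,n^{-1-\eta}>0$. Adding a small positive multiple of $q^2$ to $G$ completes the proof. □
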